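# Real-Time Computing Without Recurrence: How Many Layers of Identical Leaky Integrators Separate All Refractory Spike Trains

Claude

*Autonomous unpublished manuscript*

The standard examples of universal liquids store the past by means of recurrent connections, dynamic synapses, or an unlimited supply of time constants or delays. We ask what remains when all of these are removed. We consider noise-free feedforward circuits of non-spiking leaky integrators with static synapses, skip connections, unlimited width, and a single time constant τ. The inputs are spike trains with minimal interspike interval Δ. We show that a fixed number of layers separates all such inputs, and therefore supports the approximation of every time invariant filter with fading memory. The least such number is Θ(log log(τ/Δ)). The upper bound rests on Dimitrov's proof of the Schinzel–Zassenhaus conjecture. If instead each layer has its own time constant, at most τ and chosen in the least favorable way, the required depth rises to $\log_{1+\sqrt2}(\tau/\Delta)+O(1)$, and we determine the exact threshold for every depth. For τ = 30 ms and Δ = 1 ms, six layers always suffice. For bounded Lipschitz analog inputs, $d$ identical layers together with the current input determine the entire past up to a worst-case error that is doubly exponentially small in $d$.

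## Introduction

A liquid state machine (LSM) consists of a liquid, which turns an input stream into a time-varying state, and a memory-less readout. According to (Maass et al., 2002), LSMs with sufficiently flexible readouts are universal for computations with fading memory once their basis filters separate any two input histories. That article names three separating classes: all delays, all exponential filters, and dynamic synapses. Each contains infinitely many time scales. Its simulated neurons, in contrast, share one membrane time constant of 30 ms, and the authors ask where much older input is stored. Their experiments point to dynamic synapses and to recurrent connections.

This raises the question whether any of these resources is needed in principle. *Can a feedforward liquid of identical leaky integrators with static synapses separate all spike trains, and how deep must it be?*

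A linear chain of identical integrators, such as the gamma memory of (de Vries & Principe, 1992), holds one number per layer, so its depth must grow with the required accuracy. Other universality theorems allow the time constants, the synaptic dynamics, or the recurrent weights to be chosen for the task. This applies to (Boyd & Chua, 1985) and (Maass & Sontag, 2000), to the five-layer state space models of (Wang & Xue, 2023), and to the contracting recurrent networks of (Álvarez-López et al., 2026). Depth hierarchies are known for transformers that count (Yang et al., 2025) and for state space models of limited dimension and precision (Zubić et al., 2026). These concern discrete sequences, and do not cover a fixed time constant at unlimited width and precision.

We show that a finite depth suffices, and we determine its order of growth. The same depth serves every task, every accuracy, and every memory span. It depends only on the number of spikes that fit into one time constant.

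## Computing without Recurrence

A leaky integrator averages some function of the state of the circuit below it, discounting events of age $s$ by $e^{-s/\tau}$. A wide layer of integrators therefore holds a discounted histogram of the states through which the lower circuit has passed. If a state occurred only once, its weight in this histogram tells when it occurred. Two inputs can be confused only if the lower circuit returns to exactly the same state, and does so quickly enough that several old visits can imitate one recent visit.

We call such a return a *loop*. A loop of one layer must contain several loops of the layer below, so loops become longer with depth. Once they last longer than $\tau\ln 2$, confusion is impossible.

If all layers have the same time constant, loops grow much faster than this argument suggests. Slow growth forces their lengths to be multiples of a common unit $h$. The number $e^{-h/\tau}$ must then satisfy a new polynomial equation at each layer, and the theorem of (Dimitrov, 2019) permits this for only a few layers.

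Several ingredients have precedents elsewhere. Histograms of histograms are the iterated degree measures of color refinement (Grebík & Rocha, 2022). The discounted letter counts in Appendix B are values of the derivatives of (Fox, 1953). The imitation of one visit by several is the non-uniqueness of expansions in a non-integer base (Erdős et al., 1990).

## Feedforward Liquids

A spike train $u$ is a set of real times at mutual distance at least Δ. Layer 1 of the liquid contains, for each input channel, the *trace*

$$x(t)=\sum_{t'\in u,\ t'\le t}e^{-(t-t')/\tau_1}.$$

A neuron of layer $k\ge2$ outputs the bounded solution of

$$\tau_k\,\dot y=-y+\sigma\Big(b+\sum_j w_jy_j\Big),\tag{1}$$

where the $y_j$ are finitely many neurons from any lower layers. The activation σ is a fixed continuous function that is not a polynomial. We write $CB(\tau_1,\dots,\tau_d)$ for the class of all filters computed by neurons in layers $1,\dots,d$, with arbitrary weights and biases. A liquid consists of finitely many of them.

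We describe the past of a spike train by the ages of its spikes, giving age ∞ to missing spikes. These sequences form a compact subset of $[0,\infty]^{\mathbf N}$, and *fading memory* means continuity on this set. This is the "last $m$ spikes" notion of (Maass et al., 2002), with a convention for trains that have fewer than $m$ spikes. By dominated convergence, all our neurons have fading memory.

A class *separates* if any two inputs that differ at some time $t\le0$ give different values at time 0 in one of its filters. By the Stone–Weierstrass argument of (Maass et al., 2002), separation is equivalent to universality of the resulting LSMs, provided that the readouts can approximate all continuous functions on compact sets. Our classes separate on several channels exactly when they separate on one, so we treat one channel throughout.

## Universal Computational Power at Fixed Depth

Let $D(\tau/\Delta)$ be the least depth at which $CB(\tau,\dots,\tau)$ separates. Theorem 1 in Appendix A states that, for $\tau/\Delta\ge e$,

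$$0.3\,\ln\ln(\tau/\Delta)-\tfrac12\ \le\ D(\tau/\Delta)\ \le\ 20\,\ln\ln(\tau/\Delta)+14 .$$

In a "found" circuit the time constant may differ from layer to layer. Theorem 2 gives the exact guarantee for this case. Depth $d$ separates for every choice of the lower time constants if and only if $\tau_d/\Delta\le\theta_d$, where the thresholds are defined through the Pell numbers:

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\theta_d$ | 1.44 | 3.56 | 8.57 | 20.70 | 49.98 |

For $\tau_d=30$ ms and Δ = 1 ms, six layers thus suffice in every case, while five can fail. The thresholds grow like $(1+\sqrt2)^d$. Hence an unfavorable assignment of different time constants to the layers needs exponentially more depth than identical time constants do.

Theorem 3 treats bounded Lipschitz inputs. Here depth controls the precision with which the past is determined, uniformly over all ages.

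## Discussion

On spike trains with a refractory period, separation requires neither recurrence, nor dynamic synapses, nor diverse time constants. Static nonlinearities between a small number of identical integrating stages are enough.

The inputs that require many layers are special. Two layers already separate any two trains in which no two spikes of the same train produce the same value of the trace (see the remark after Lemma 2). The additional layers are needed for a guarantee on all inputs.

Like the universality theorems of (Maass et al., 2002), our results assume exact states and place no bound on width or weights. They are therefore compatible with the poor performance of small noisy circuits without recurrence reported there. They also do not cover the reset of an integrate-and-fire neuron, which is itself a form of feedback. The constants in Theorem 1 are far apart, and for τ/Δ = 30 we know only that $4\le D\le6$.

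## Appendix A: Mathematical Theory

Put $q_1=p_1=1$, $q_{k+1}=q_k+p_k$ and $p_{k+1}=2q_k+p_k$, so that $p_k+q_k\sqrt2=(1+\sqrt2)^k$. For $d\ge2$ define $\theta_d>0$ by

$$e^{-q_{d-1}/\theta_d}+e^{-p_{d-1}/\theta_d}=1 .$$

Then $q_{d-1}\le\theta_d\ln2\le p_{d-1}$.

**Theorem 1:** *Let $\tau/\Delta\ge e$. The least depth $D$ at which $CB(\tau,\dots,\tau)$ separates all spike trains with minimal interval Δ satisfies*

$$0.3\ln\ln(\tau/\Delta)-\tfrac12\le D\le20\ln\ln(\tau/\Delta)+14 .$$

**Theorem 2:** *Let $d\ge2$, and consider spike trains with minimal interval Δ.*

*(a) If $\tau_d\le\theta_d\Delta$, then $CB(\tau_1,\dots,\tau_d)$ separates for all $\tau_1,\dots,\tau_{d-1}>0$.*

*(b) If $\tau_d>\theta_d\Delta$, it fails to separate for some $\tau_1,\dots,\tau_{d-1}\le\tau_d$. For $d\le3$ these can all be taken equal to $\tau_d$.*

For analog inputs we count the input itself as layer 0, and let all layers $k\ge1$ obey (1).

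**Theorem 3:** *Consider inputs $\mathbf R\to[-B,B]$ with Lipschitz constant $B'$. Let $\varepsilon_d$ be the supremum of $\sup_{t\le0}|u(t)-v(t)|$ over all pairs that layers $0,\dots,d$ do not separate. For $d\ge2$ one has $\varepsilon_d\le B'\tau_d/(2\theta_d)$. If all time constants equal τ and $d\ge3$, then*

$$\min\Big\{B,\ \frac{B'\tau}2\,48^{-28^d}\Big\}\le\varepsilon_d\le\frac{B'\tau}2\exp\big(-e^{(d-13)/20}\big).$$

This appendix proves the upper bounds for spike trains. Appendix B proves all lower bounds, and Appendix C proves the upper bounds in Theorem 3. We use two known results.

- For continuous non-polynomial σ, the functions $\sigma(b+w\cdot y)$ span a dense subspace of $C(K)$ for every compact $K\subset\mathbf R^m$ (Leshno et al., 1993).
- An irreducible integer polynomial of degree $n\ge1$ with constant term ±1, whose roots are not roots of unity, has a root of modulus at most $2^{-1/(4n)}$ (Dimitrov, 2019).

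### What a layer stores

For the upper bounds it suffices to use the countably many neurons with rational parameters. Let $S_k(r,t)$ be the sequence of values of those in layers $\le k$, for input $r$ at time $t$. It lies in a compact product $K_k$ of intervals. It is right-continuous in $t$, and its only jumps occur at spikes, where it increases by the unit vector ι of the coordinate $x$. For a state $y$ with $x(y)>0$ put

$$w_k(r,t;y)=\sum_{s\ge0:\ S_k(r,t-s)=y}e^{-s/\tau_{k+1}}.$$

Each interspike interval contributes at most one term. Let $w_k^+$ be the part of the sum that comes from spike times.

**Lemma 1:** *Both $w_k(r,t;y)$ and $w_k^+(r,t;y)$ depend on $(r,t)$ only through $S_{k+1}(r,t)$.*

*Proof.* Take $t=0$ and $\tau=\tau_{k+1}$, and suppress $r$. Layer $k+1$ supplies the integrals of the functions $\sigma(b+w\cdot y)$ against

$$\mu=\int_0^\infty e^{-s/\tau}\delta_{S_k(-s)}\,ds .$$

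These functions span a dense subspace of $C(K_k)$, so $S_{k+1}(0)$ determines μ. For $\psi\in C(K_k)$ and $c>0$ let

$$\nu_c(\psi)=\sum_{s\ge0:\ x(-s)=c}e^{-s/\tau}\psi(S_k(-s)).$$

Since $\tau_1\dot x=-x$ between spikes,

$$\int_{c_1}^{c_2}\nu_c(\psi)\,dc=\frac1{\tau_1}\int_{\{c_1<x<c_2\}}x\,\psi\,d\mu .$$

The one-sided limits of $\nu_c(\psi)$ in $c$ exist by dominated convergence, and hence are determined by μ. The limit from below sums over the times $t<0$ with $x(t)=c$. The limit from above sums over the times $t\le0$ with $x(t-)=c$, and evaluates ψ at $S_k(t-)$.

Take the atoms of these two measures, and add to the first the known term for $t=0$. This determines $w_k(y)$, as well as the analogous sum $\tilde w(y)$ formed with left limits. Times without a spike contribute equally to both, so

$$w_k(y)-\tilde w(y)=w_k^+(y)-w_k^+(y+\iota).$$

Summing over $y,\ y+\iota,\ y+2\iota,\dots$ recovers $w_k^+(y)$, because $x$ is bounded. ∎

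### Visits and loops

Assume now that $u$ and $v$ have different pasts and that $S_d(u,0)=S_d(v,0)$, where $d\ge2$. Consider the last time $\le0$ at which exactly one of them, say $u$, has a spike. Integrating backwards, layer by layer, shows that the states also agree at that time. We shift it to 0 and write $z_k=S_k(u,0)=S_k(v,0)$.

A *$k$-visit* is a pair $(r,t)$ with $r\in\{u,v\}$, $t\le0$ and $S_k(r,t)=z_k$. It is *positive* if $r$ has a spike at $t$, and *negative* otherwise. If $t'<t$ are consecutive $k$-visits of $r$, the piece $A=(t',t]$ of $r$ is a *$k$-loop*. It has length $|A|=t-t'$ and carries the sign of the visit $t$.

Take the infimum of the lengths of positive $k$-loops and that of negative $k$-loops, and call these two numbers $m_k\le M_k$. Let $Z_k^\pm(r,t)$ be the sum of $e^{-(t-t')/\tau_{k+1}}$ over the $k$-visits $t'\le t$ of $r$ with sign ±. The following properties hold for $1\le k<d$.

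**(P1)** Visits do not accumulate. Every $(k+1)$-visit is a $k$-visit, and keeps its sign if it has one. The visit $(u,0)$ is positive and $(v,0)$ is negative.

**(P2)** $Z_k^\pm(r,t)$ depends only on $S_{k+1}(r,t)$.

**(P3)** For every state $y$ that occurs in a loop, $w_k(r,t;y)$ depends only on $S_{k+1}(r,t)$.

**(P4)** Let $n_A(y)$ count the times in a loop $A$, of any level, at which $S_k=y$. If $n_A=c\,n_{A'}$ for a constant $c$, then $|A|=c\,|A'|$.

Here (P2) and (P3) follow from Lemma 1. Property (P4) follows from $|A|=\tau_1\int_0^\infty\sum_{x(y)=\xi}n_A(y)\,d\xi/\xi$. Lemmas 2, 4 and 5 use only these properties. They remain valid if some visits have no sign, as will happen in Appendix C.

Write $Z_k^\pm$ for the common value of $Z_k^\pm(r,t)$ at all $(k+1)$-visits. Evaluation at $(u,0)$ gives $Z_k^+\ge1$, and evaluation at $(v,0)$ gives $Z_k^-\ge1$.

**Lemma 2:** *(a) For $k<d$ one has $e^{-m_k/\tau_{k+1}}+e^{-M_k/\tau_{k+1}}\ge1$. In particular $m_k\le\tau_{k+1}\ln2$.*

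*(b) For $k+1<d$, every $(k+1)$-loop is a concatenation of $k$-loops in which both signs occur, and*

$$m_{k+1}\ge m_k+M_k,\qquad M_{k+1}\ge2m_k+M_k .$$

*These inequalities also hold if the infima are restricted to the loops inside one fixed loop of higher level.*

*Proof.* Put $\tau=\tau_{k+1}$.

(a) Let $X^\pm=e^{-\ell^\pm/\tau}$, where $\ell^\pm$ is the infimum for sign ±. Let $0=s_0<s_1<\cdots$ be the ages of the $k$-visits of $u$, followed by ∞ if there are finitely many. A visit of sign ± satisfies

$$(1-X^\pm)e^{-s_j/\tau}\le e^{-s_j/\tau}-e^{-s_{j+1}/\tau}.$$

Summation gives $(1-X^+)Z_k^++(1-X^-)Z_k^-\le1$. Since $Z_k^\pm\ge1$, we obtain $X^++X^-\ge1$.

(b) Comparing the two ends of a $(k+1)$-loop $A=(t',t]$ gives

$$\big(1-e^{-|A|/\tau}\big)Z_k^\pm=\sum_{k\text{-visits }t''\in A\text{ of sign }\pm}e^{-(t-t'')/\tau}.\tag{2}$$

Thus both signs occur, and $|A|\ge m_k+M_k$. Suppose $A$ contains exactly one $k$-visit of each sign. Then (2) gives $Z_k^+>Z_k^-$ if $A$ is positive, and $Z_k^->Z_k^+$ if $A$ is negative. These cannot both hold. So for one of the two signs, every $(k+1)$-loop of that sign contains at least three signed $k$-loops, and has length at least $2m_k+M_k$. The argument involves only loops contained in $A$, which proves the last assertion. ∎

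*Remark.* Since $v$ has no spike at time 0, the inequality $Z_1^+\ge1$ requires two spikes of $v$ that produce the same trace value. This proves the statement about two layers in the Discussion.

**Lemma 3:** *$m_1\ge\Delta$ and $M_1>\Delta$.*

*Proof.* Between spikes, $\ln x$ falls at rate $1/\tau_1$. A spike that raises $x$ to ξ raises $\ln x$ by $\ln(\xi/(\xi-1))$. This is at least $\Delta/\tau_1$, because $\xi\le\xi_{\max}=(1-e^{-\Delta/\tau_1})^{-1}$. A loop must contain a spike, and its total rise equals its total fall. Hence its length is at least Δ. Every positive loop contains a spike with $\xi=x(z_1)$. This fixed value is less than $\xi_{\max}$, since $v$ attains it at a time without a spike. ∎

*Proof of Theorem 2(a).* If separation fails, Lemmas 2(b) and 3 give $m_{d-1}\ge q_{d-1}\Delta$ and $M_{d-1}>p_{d-1}\Delta$. Lemma 2(a) then forces $\tau_d>\theta_d\Delta$. ∎

### Identical time constants

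In this subsection all time constants are equal, and we scale them to 1.

**Lemma 4:** *Let $3\le k<d$ and $8L^3<m_{k-2}^2$. Then the lengths of all $k$-loops of length at most $L$ are integer multiples of one number $h>0$.*

*Proof.* Let $A$ be such a loop, and let $n_A(y)$ count the times in $A$ at which $S_{k-1}=y$. At two such times $t'<t$, the sum $Z_{k-2}^+$ has the same value by (P2). This value is positive, because the sum is at least 1 at the left end of $A$. Hence $(t',t]$ contains a positive $(k-2)$-visit. The loop $A$ contains at least one and at most $L/m_{k-2}$ such visits. Therefore

$$n_A(y)\le N:=2L/m_{k-2}.$$

By (P3), $w_{k-1}(\cdot\,;y)$ has the same value $w(y)$ at all $k$-visits. Comparing the ends of $A$ gives

$$e^{-L}n_A(y)\le\big(1-e^{-|A|}\big)w(y)\le n_A(y).$$

Let $A'$ be a second such loop, and put $z=z_{k-1}$. The integers $n_A(y)\,n_{A'}(z)$ and $n_{A'}(y)\,n_A(z)$ both lie in $[Q,e^{2L}Q]$, where

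$$Q=(1-e^{-|A|})(1-e^{-|A'|})\,w(y)\,w(z).$$

Both are at most $N^2$, so they differ by at most $(1-e^{-2L})N^2\le8L^3/m_{k-2}^2<1$. Thus they are equal for every $y$. By (P4), the number $h=|A|/n_A(z)$ does not depend on $A$. ∎

**Lemma 5:** *Let $k+6<d$, and let Λ be a $(k+6)$-loop. There is no $h>0$ such that all $k$-loops inside Λ have lengths in $h\mathbf Z$.*

*Proof.* Suppose there is, and put $\lambda=e^{-h}$. For $k\le j\le k+4$ and a $(j+1)$-loop $A$ inside Λ, let $P_A^\pm(X)=\sum X^{s/h}$. The sum runs over the $j$-visits of sign ± in $A$, and $s$ is their distance from the right end of $A$. These are polynomials with coefficients 0 and 1, and (2) reads

$$\frac{P_A^\pm(\lambda)}{1-\lambda^{|A|/h}}=Z_j^\pm .\tag{3}$$

First take $j=k$. Let $A$ and $A'$ be a shortest positive and a shortest negative $(k+1)$-loop inside Λ, with lengths $\alpha h$ and $\beta h$. By (3), λ is a root of

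$$P_A^+(X)(1-X^\beta)-P_{A'}^+(X)(1-X^\alpha).$$

This integer polynomial has constant term 1 and degree less than $\alpha+\beta$. Its irreducible factor that vanishes at λ has constant term ±1, and $0<\lambda<1$. By Dimitrov's theorem, λ has a conjugate $\lambda'$ with

$$|\lambda'|\le2^{-1/(4(\alpha+\beta))}.$$

Next take $j=k+4$, and choose a positive and a negative $(k+5)$-loop inside Λ. For each of them form the rational function $(P_A^+-P_A^-)/(1-X^{|A|/h})$. By (3) the two functions agree at λ. They have rational coefficients, so they also agree at $\lambda'$.

Their power series have coefficients in $\{0,\pm1\}$, with constant terms $+1$ and $-1$ respectively. Three applications of Lemma 2(b) show that every signed $(k+4)$-loop inside Λ has length at least

$$\big(7\min(\alpha,\beta)+5\max(\alpha,\beta)\big)h\ge5(\alpha+\beta)h .$$

Hence the exponents of the nonzero terms in each series are at least $5(\alpha+\beta)$ apart. With $\rho=|\lambda'|^{5(\alpha+\beta)}\le2^{-5/4}<\frac12$, equality at $\lambda'$ implies $2\le2\rho/(1-\rho)<2$, a contradiction. ∎

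*Proof of the upper bound in Theorem 1.* Suppose depth $d$ fails to separate, and let $j\ge1$ satisfy $j+8<d$. By Lemmas 4 and 5 with $k=j+2$, every $(j+8)$-loop has a length $L$ with $8L^3\ge m_j^2$. Therefore

$$8m_{j+8}\ge(8m_j)^{2/3}.$$

Let $i=\lceil\log_{3/2}\ln(1/\Delta)\rceil$, and suppose $d\ge8i+6$. Since $m_1\ge\Delta$, we get $8m_{8i+1}\ge\Delta^{(2/3)^i}\ge1/e$. By Lemma 2(b), each further layer at least doubles $m_k$. Thus $m_{8i+5}\ge2/e>\ln2$, contrary to Lemma 2(a). Restoring τ, failure at depth $d$ implies

$$d\le8i+5<20\ln\ln(\tau/\Delta)+13 .\tag{4}$$

Hence depth $8i+6$ separates. ∎

## Appendix B: Details of the Constructions

A *letter* $a$ is an input segment of length $|a|$ that includes its recent end. We write words from the most recent letter to the oldest. The *position* $s$ of an occurrence is the total length of the letters written before it. A *stream* is an infinite word, read as an input on $(-\infty,0]$. The *profile* of a finite word $W$ for the time constant τ is

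$$\pi_a(W)=\frac1{1-e^{-|W|/\tau}}\sum_{\text{occurrences of }a}e^{-s/\tau}.$$

By telescoping,

$$\sum_a\big(1-e^{-|a|/\tau}\big)\pi_a(W)=1 .\tag{5}$$

Call a finite alphabet *$k$-blind* if each neuron in layers $\le k$ has the same value at time 0 for all streams. Every alphabet of spike segments is 0-blind. So is every alphabet of analog segments that vanish at both ends.

**Lemma 6:** *For a $k$-blind alphabet, each neuron of layer $k+1$ has at time 0 the value $\sum_je^{-s_j/\tau_{k+1}}c_{a_j}$, where $a_j$ is the letter at position $s_j$ and the constants $c_a$ do not depend on the stream. Words with a common profile for $\tau_{k+1}$ form a $(k+1)$-blind alphabet.*

*Proof.* By time invariance, the lower neurons take their fixed values at every junction of letters. Their course during a letter therefore depends only on that letter, which gives the formula. If the words have the common profile π, a word $W$ at position $s$ contributes

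$$e^{-s/\tau_{k+1}}\big(1-e^{-|W|/\tau_{k+1}}\big)\sum_a\pi_ac_a .$$

These contributions telescope to $\sum_a\pi_ac_a$. ∎

*Proof of Theorem 2(b).* Put $\tau_1=\tau_d=\tau$. Let $E_1$ have length $\alpha>\Delta$ and one spike at age 0. Let $F_1$ have length $\beta<\alpha$ and one spike at the age $s>0$ given by

$$e^{-s/\tau}=\frac{1-e^{-\beta/\tau}}{1-e^{-\alpha/\tau}}.$$

By telescoping, $\{E_1,F_1\}$ is 1-blind. For β close to α we have $\beta-s\ge\Delta$, so all streams are admissible. Define

$$E_{k+1}=E_kF_k,\qquad F_{k+1}=F_kE_kE_k .$$

As $\alpha,\beta\to\Delta$, the lengths of $E_k$ and $F_k$ tend to $q_k\Delta$ and $p_k\Delta$. Since $\tau>\theta_d\Delta$, we can arrange that

$$e^{-|E_{d-1}|/\tau}+e^{-|F_{d-1}|/\tau}\ge1 .\tag{6}$$

For $2\le k<d$ define $\tau_k$ by $e^{-|E_k|/\tau_k}+e^{-|F_k|/\tau_k}=1$. By (6), $\tau_k\le\tau$. With $X=e^{-|E_{k-1}|/\tau_k}$ and $Y=e^{-|F_{k-1}|/\tau_k}$, the definition says $XY(1+X)=1$. The profiles of $E_k$ and $F_k$ are proportional to $(1,X)$ and $(Y+XY,1)$, hence to each other, and so they are equal by (5). Lemma 6 shows that $\{E,F\}=\{E_{d-1},F_{d-1}\}$ is $(d-1)$-blind.

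Now let $X=e^{-|E|/\tau}$ and $Y=e^{-|F|/\tau}$. For a stream ω put $\zeta(\omega)=(1-X)\sum e^{-s/\tau}$, summed over the occurrences of $E$. The corresponding quantity for $F$ is $1-\zeta(\omega)$, so by Lemma 6 the number $\zeta(\omega)$ determines layer $d$. Moreover

$$\zeta(E\omega)=1-X+X\zeta(\omega),\qquad\zeta(F\omega)=Y\zeta(\omega).$$

By (6), the intervals $[1-X,1]$ and $[0,Y]$ cover $[0,1]$. Choosing letters one at a time therefore realizes every value in $[0,1]$. The value $1-X$ lies in both intervals, so it is realized by a stream starting with $E$ and by one starting with $F$. Only the first has a spike at time 0, yet the two are not separated.

For $d=2$ the time constants are already equal. For $d=3$, choose $\beta<\alpha$ near $\tau/\theta_3$ with equality in (6). Then $\tau_2=\tau$. ∎

With identical time constants we cannot tune $\tau_k$, so we tune the lengths of the letters instead. Each new letter brings one free length, but also one new equation. We avoid these equations by placing most new letters at fixed positions in a repeated frame, so that they all obey the same equation.

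**Lemma 7:** *Let $\tau=1$ and $0<\delta\le1/48$. Let at most $1/\delta$ numbers $L_i\in[\delta,1]$ be given. There are at most $\delta^{-28}$ letters with lengths in $[\delta^{28},1]$, and words $W_i$ of lengths $L_i$ in these letters, that have a common profile and pairwise different first letters.*

*Proof.* **Placing the frames.** Put $\kappa=\delta^{-3}$ and $f=1/(12\kappa)$. For $L=L_i$ let $n=\lfloor\kappa L\rfloor$ and $s_j=t+jL/(6n)$ for $j=1,\dots,n$. We choose $t$ so that

$$\sum_je^{-s_j}=\kappa\,(1-e^{-L}).\tag{7}$$

To locate $t$, write $1-e^{-L}=Le^{-s^*}$ with $L/3\le s^*\le L/2$, and $\sum_je^{-s_j}=ne^{-t-s'}$ with $0\le s'\le L/6$. Then $t=s^*-s'-\ln(\kappa L/n)$. Since $0\le\ln(\kappa L/n)\le2\delta^2\le L/12$, we have $L/12\le t\le L/2$.

In $W_i$ we reserve a frame of length $f$ at each position $s_j$. This leaves $n+1$ gaps, each of length at least $f$. The total number of gaps in all words is $N\le2\delta^{-4}$.

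**Filling the gaps.** Put

$$b=f/N\ge\delta^8,\qquad J=\lceil(48/b)^2\rceil,\qquad g=\frac b{48J}\ge\delta^{28}.$$

Let $G$ be a letter of length $g$. Fill each gap by a word $RG\cdots G$, where $R$ is a new letter for this gap, with length in $[g,2g)$. Every $W_i$ starts with a gap, so the first letters differ.

**Filling the frames.** Divide the frame into $N$ compartments of length $b$, one for each letter $R$. Suppose $R$ belongs to the gap at position $s_R$ of $W_i$. The blocks $R^JG^J$ and $G^JR^J$ have the same length, which is less than $b/16$. Placed at position $t$, the first contributes $\gamma e^{-t}$ more than the second to the sum for $R$, where

$$\gamma=(1-e^{-Jg})\sum_{j=0}^{J-1}e^{-j|R|}\ge\frac b{96}\cdot\frac J2\ge\frac{12}b .$$

Put

$$\eta=\frac{e^{-s_R}}{\gamma\,\kappa\,(1-e^{-L_i})}\le\frac b{12}.$$

Measure positions from the start of the frame. The map $t\mapsto e^{-t}$ sends the compartment to an interval $[\xi-6\omega,\xi]$ with $\omega\ge b/12$. Choose $t_1,\dots,t_4$ with images

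$$\xi-\omega,\qquad\xi-2\omega,\qquad\xi-3\omega,\qquad\xi-4\omega-\eta .$$

These points are at least $b/12$ from each other and from the ends of the compartment, and

$$e^{-t_1}-e^{-t_2}-e^{-t_3}+e^{-t_4}=-\eta .$$

In every frame of $W_i$, place $R^JG^J$ at $t_1,t_4$ and $G^JR^J$ at $t_2,t_3$. In the frames of all other words make the opposite choice. When this is done for all $R$, there remain $4N+1$ empty stretches in the frame, each of length at least $b/48\ge g$. Fill each by one new letter, the same in all frames. In total there are $5N+2\le\delta^{-28}$ letters.

**Comparing profiles.** The letters introduced last have the same positions in all frames, so their profile entries agree by (7). For a letter $R$ as above, the frames contribute $\kappa\gamma\eta$ less to $\pi_R(W_i)$ than to $\pi_R$ of any other word. The occurrence of $R$ in its gap adds $e^{-s_R}/(1-e^{-L_i})=\kappa\gamma\eta$ and restores equality. The remaining entry $\pi_G$ agrees by (5). ∎

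*Proof of the lower bounds in Theorems 1 and 3.* Scale τ to 1. Apply Lemma 7 with $\delta=1/48$ and $L_1=L_2=1$. Apply it again to the lengths of the resulting letters, replacing each letter by the corresponding word, and continue for $d$ rounds in total. The final letters have lengths at least $\delta_d=48^{-28^d}$. The two expanded words $W_1,W_2$ start with different letters $a_1,a_2$. For any 0-blind choice of the final segments, $d$ applications of Lemma 6 show that $\{W_1,W_2\}$ is $d$-blind.

For spike trains, give $a_1$ one spike at age 0 and leave all other letters silent. All streams are admissible if $\Delta\le\delta_d$, and streams starting with $W_1$ and $W_2$ differ at time 0. Hence $\tau/\Delta<48^{28^D}$, which implies $D\ge0.3\ln\ln(\tau/\Delta)-\frac12$.

For analog inputs, give $a_1$ a tent of height $\min\{B,B'\delta_d/2\}$ on the ages $[0,\delta_d]$, and let the input vanish elsewhere. The two streams then differ by this height. ∎

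## Appendix C: Analog Inputs

Let $u$ and $v$ have different pasts and satisfy $S_d(u,0)=S_d(v,0)$, where states now include the input value. As before we move back through the interval on which the inputs agree. We may thus assume that they differ at times arbitrarily close to 0. Visits and loops are defined as in Appendix A. We need a replacement for Lemma 3, and signs for which (P1)–(P4) hold.

**Lengths of 1-loops.** Layer 1 determines the measure $\int_0^\infty e^{-s/\tau_1}\delta_{r(t-s)}\,ds$. Its support is the closure of the range of the past input. At all 1-visits this support is therefore the same interval $I$, and $0<\sup_{t\le0}|u(t)-v(t)|\le|I|$. The measure is the same at both ends of a 1-loop, so it is proportional to the part contributed by the loop. Hence the input covers $I$ during the loop and returns to its initial value. Every 1-loop thus has length at least

$$\Delta:=2|I|/B' .$$

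**Properties (P3) and (P4).** For a neuron $V$ of layer 1, the derivative $\dot V$ is a continuous function of the state. If all these derivatives vanish, the measure above is a point mass. Thus every state $y$ with a non-constant past has some $\dot V(y)\ne0$. This includes $z_k$ and all states in loops. Assume $\dot V(y)>0$, the other case being symmetric.

By equicontinuity there are a neighborhood $O$ of $y$ and a $\delta>0$ such that $\dot V$ is bounded below by a positive constant within δ of any time at which the state is in $O$. For ψ supported in $O$, define $\nu_c(\psi)$ as in Lemma 1, with $V$ in place of $x$. The contributing times are at least δ apart, and they move continuously into the past as $c$ decreases. So $\nu_c(\psi)$ is left-continuous in $c$. Its integral over $(c_1,c_2)$ equals $\int_{\{c_1<V<c_2\}}\dot V\psi\,d\mu$. Hence μ determines $\nu_c$ on $O$, and in particular its atom $w_k(\cdot\,;y)$. This is (P3).

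For (P4), partition the states according to the first $V$, in a fixed enumeration, with $\dot V\ne0$. By change of variables, the time that $A$ spends in the part belonging to $V$ is

$$\int\sum_{V(y)=c}\frac{n_A(y)}{|\dot V(y)|}\,dc,$$

where $y$ ranges over that part. This expression is linear in $n_A$.

**Signs.** Choose $V$ and δ for the state $z_1$, and put $c_0=V(z_1)$. Visits are at least δ apart. For $c$ slightly below $c_0$, each $k$-visit is preceded within δ by exactly one time at which $V=c$. Call the state $S_k$ at that time its *predecessor at $c$*.

If the level-1 predecessors of $(u,0)$ and $(v,0)$ agreed for all $c$ near $c_0$, then so would the speeds $\dot V$, and $u$ would equal $v$ near time 0. So they differ along some sequence $c_n\uparrow c_0$. There are only countably many visits. After passing to a diagonal subsequence, the predecessor of each $k$-visit at $c_n$ equals that of $(u,0)$ either for all large $n$ or for no large $n$, and likewise for $(v,0)$.

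Call the visit positive if it eventually matches $(u,0)$, negative if it eventually matches $(v,0)$, and unsigned otherwise. Then (P1) holds.

Let $y_n$ be the level-$k$ predecessor of $(u,0)$ at $c_n$, so that $y_n\to z_k$. Consider a bounded time window ending at $t$ whose left end is not a visit. By compactness, for large $n$ the times in this window with state $y_n$ are exactly the predecessor times of its positive visits. Since such times are δ apart, the terms outside the window are uniformly small when the window is long. Therefore

$$Z_k^+(r,t)=\lim_nw_k(r,t;y_n).$$

Each $y_n$ has $\dot V>0$, so the right side depends only on $S_{k+1}(r,t)$. The same argument applies to $Z_k^-$, which proves (P2).

*Proof of the upper bounds in Theorem 3.* Lemma 2 and $m_1\ge\Delta$ give $\tau_d\ge\theta_d\Delta$, that is, $|I|\le B'\tau_d/(2\theta_d)$. Now let all time constants equal τ, and let $d\ge3$. Lemma 2 gives $2\Delta\le m_2\le\tau\ln2$, so $\tau/\Delta>e$. Hence (4) applies, and yields

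$$|I|=\frac{B'\Delta}2\le\frac{B'\tau}2\exp\big(-e^{(d-13)/20}\big).\qquad∎$$
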